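\documentclass[a4paper,10pt,preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{Span}

\begin{document}
\title{A Weil-type lower bound for the short product\\ over finite fields of square order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2017, Covanov used subspaces called stems to list all the optimal bilinear formulae for small
instances of the short product modulo $X^\ell$. We use stems of large dimension to limit what any
search can find for large $\ell$. If $q=s^2$ with $s\geq3$, every bilinear formula for the short
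product over $\mathbb F_q$ has at least $\bigl(2+\frac{2(s-2)}{3s(4s+5)}\bigr)\ell-s$ multiplications.
The earlier lower bounds known to us have the form $(2+O(1/q))\ell$. Combined with known
constructions from algebraic curves, our bound shows that the asymptotic cost per coefficient is
$2+\Theta(1/\sqrt q)$ when $q$ grows through squares. For squares $q\geq169$, and with a smaller
constant, the lower bound extends to the product modulo any power of an irreducible polynomial,
which includes the multiplication in $\mathbb F_{q^\ell}$. We obtain nothing new over prime fields.
\end{abstract}
\maketitle

\section{Introduction}
The bilinear rank of a product counts the multiplications which are needed to evaluate it when
linear operations are free. One of the basic cases is the short product, that is, the product of two
polynomials modulo $X^\ell$. It is the multiplication of truncated power series, and it is a
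building block of the algorithms for finite field arithmetic that evaluate with
multiplicities~\cite{Ran,Rambaud}.

Over a field with enough elements, evaluation at $2\ell-1$ points followed by interpolation is
optimal~\cite{Winograd,AS}. Over a fixed field $\mathbb F_q$, the line runs out of points as $\ell$
grows. The remedy of Chudnovsky and Chudnovsky~\cite{CC} is to interpolate on a curve. In its
refined form~\cite{Ran}, a curve of genus $g$ with enough rational points gives a formula with
$2\ell-1+g$ multiplications. By the Hasse--Weil bound, such a curve has at most $q+1+2g\sqrt q$
rational points, so that these formulae satisfy
\begin{equation}\label{eq:weil}
\ell=O(q+g\sqrt q).
\end{equation}
A computer search does not restrict itself to formulae coming from curves, and one may hope that
other formulae escape~\eqref{eq:weil}. We prove that, when $q$ is a square, none does.

\paragraph{\textbf{State of the art}}
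Averbuch, Galil and Winograd~\cite{AGW} classified the formulae of length $2\ell-1$ for the short
product. Over small fields, Barbulescu et al.~\cite{BDEZ} computed the rank for small $\ell$ by
exhaustive search. Covanov~\cite{Covanov} pruned this search by means of stems, and listed all the
optimal formulae modulo $X^5$ and modulo $X^5-1$ over $\mathbb F_2$. Recent computations give further
lower bounds~\cite{Wang} and upper bounds~\cite{Trunc} for small $\ell$.

For large $\ell$, lower bounds have come from the linear code attached to a
formula~\cite{BD,LSW,STV}. With the Griesmer bound, this argument gives
$(2+\frac1{q-1})\ell-o(\ell)$, for the short product as well as for $\mathbb F_{q^\ell}$. All the
refinements known to us keep the form $(2+O(1/q))\ell$. For square $q$, the upper bounds obtained
from curves have the form $(2+O(1/\sqrt q))\ell$, see~\cite{STV,Ran}. In particular, the bound
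$3\ell-o(\ell)$ of Kaminski and Bshouty~\cite{KB} for the full polynomial product does not carry over
to the short product.

\paragraph{\textbf{Contributions}}
We close the gap between $1/q$ and $1/\sqrt q$ for square $q$. Our main result is
Theorem~\ref{thm:main}: for $q=s^2$ with $s\geq3$ and for every $\ell$,
$$\rk\bigl(\mathbb F_q[X]/(X^\ell)\bigr)\geq\Bigl(2+\frac{2(s-2)}{3s(4s+5)}\Bigr)\ell-s.$$
The coefficient of $\ell$ exceeds $2+\frac1{q-1}$ for all squares $q\geq81$. Its second term is
equivalent to $1/(6\sqrt q)$, against $2/\sqrt q$ for curves. The theorem also contains a weaker bound
for the other non-prime fields. For squares $q\geq169$, Theorem~\ref{thm:primary}
proves~\eqref{eq:weil}, with a larger constant, modulo any power of an irreducible polynomial.
Corollary~\ref{cor:modulus} draws a consequence for the circulant product.

The proofs do not construct a curve. We show that a stem behaves like a space of functions of small
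degree, and we apply to it Bombieri's version~\cite{Bombieri} of Stepanov's method for counting
points. Degrees of products are controlled by a linear adaptation of two arguments that Petridis
gave for Pl\"unnecke's inequality~\cite{Pet1,Pet2}. Linear forms of such inequalities appear, for other
purposes, in~\cite{BL,MZ}. Our lower bounds depend on no result from the literature.

\paragraph{\textbf{Roadmap}}
Section~\ref{sec:prelim} fixes the notation and recalls the upper bounds. Section~\ref{sec:powers}
contains the inequality on powers of a subspace, which Section~\ref{sec:stems} applies to stems. We
treat the short product in Section~\ref{sec:short} and other moduli in Section~\ref{sec:other}. The
appendix proves a statement on linear codes that only Section~\ref{sec:other} needs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement}
Throughout, $K=\mathbb F_q$ has characteristic $p$. Algebras are commutative, associative, unital and
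of finite dimension over $K$.

\begin{definition}[Formula, rank, excess]
A formula of length $r$ for an algebra $A$ of dimension $\ell$ consists of linear forms
$\alpha_y,\beta_y$ on $A$ and of elements $c_y\in A$, for $0\leq y<r$, such that
$$\forall a,b\in A,\quad ab=\sum_{0\leq y<r}\alpha_y(a)\beta_y(b)\,c_y.$$
The rank $\rk(A)$ is the smallest length of a formula. When $A$ is local, we call $g=r-(2\ell-1)$
the excess of the formula.
\end{definition}

The short product corresponds to the local algebra $K[X]/(X^\ell)$, and the circulant product to
$K[X]/(X^\ell-1)$. Taking $b=1$ shows that the forms $\alpha_y$ span the dual space $A^*$.

\begin{notation}
For subspaces $U$ and $U'$ of an algebra, $UU'$ is the span of the products of an element of $U$ by
an element of $U'$, and $U^k$ is the product of $k$ copies of $U$. For a finite set $\mathcal P$, we
multiply in $K^{\mathcal P}$ coordinatewise. Its subspaces are called codes, and its elements words.
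\end{notation}

A code $C$ has an information set, that is, a set $I$ of $\dim C$ positions such that the projection
$C\to K^I$ is bijective. The preimages of the unit vectors form the systematic basis attached to $I$.

\subsection{Formulae obtained from curves}
The next statement serves only to measure the quality of our lower bounds.

\begin{proposition}[Known upper bound]\label{prop:upper}
Let $q=s^2$ with $s\geq4$, and let $A_\ell$ be either $K[X]/(X^\ell)$ or $\mathbb F_{q^\ell}$. Then
$\limsup_{\ell\to\infty}\rk(A_\ell)/\ell\leq2+2/(s-2)$.
\end{proposition}
\begin{proof}
For $\mathbb F_{q^\ell}$, this is proved in~\cite[Section~6]{Ran}. For the short product, we combine two
facts. By~\cite[Section~5]{Ran}, if $q>5$ and a smooth projective absolutely irreducible curve of
genus $\gamma$ has $N\geq2\ell+\gamma$ rational points, with $N>2\gamma$, then
$\rk(A_\ell)\leq2\ell-1+\gamma$. By~\cite{STV}, there is a sequence of such curves over $K$ with
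$\gamma_i\to\infty$, $\gamma_{i+1}/\gamma_i\to1$ and $N_i/\gamma_i\to s-1$. The first of them with
$N_i-\gamma_i\geq2\ell$ has genus $(2/(s-2)+o(1))\ell$.
\end{proof}

\section{Powers of a subspace in a commutative algebra}\label{sec:powers}
Suppose that multiplying a subspace $V$ by a subspace $S$ adds at most $d$ dimensions. We would like
$S^k$ to add at most $kd$ dimensions. This holds if we may discard a part of $V$, whose dimension is
charged to the same budget. The proof moves a minimal cut towards the last layer, as in~\cite{Pet1},
and each move is justified by the counting argument of~\cite{Pet2}.

\begin{proposition}\label{prop:powers}
Let $S$ and $V$ be subspaces of an algebra, and let $u\in S$ satisfy $\dim(SV/uV)\leq d$. For any
$k\geq1$, there exist subspaces $V'\subset V$ and $V''\supset u^kV$ such that
$$S^kV'\subset V''\qquad\text{and}\qquad\dim(V/V')+\dim(V''/u^kV)\leq kd.$$
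\end{proposition}
\begin{proof}
We call \emph{cut} a family of subspaces $L_j\subset M_j$, for $0\leq j\leq k$, such that
$$M_0=V,\qquad L_k=u^kV,\qquad SL_j\subset M_{j+1}\quad(0\leq j<k).$$
Its cost is $\sum_j\dim(M_j/L_j)$. Taking $L_j=u^jV$ for all $j$, and $M_j=u^{j-1}SV$ for $j\geq1$,
gives a cut of cost at most $kd$.

Consider a cut of minimal cost and an index $0<j<k$. For any subspace $Z\subset L_{j-1}$, we obtain
another cut by replacing $L_{j-1}$ with $Z$ and $M_j$ with $SZ+L_j$. By minimality,
\begin{equation}\label{eq:minimal}
\dim\bigl(M_j/(SZ+L_j)\bigr)\leq\dim(L_{j-1}/Z).
\end{equation}
We claim that this implies
\begin{equation}\label{eq:forward}
\dim(SM_j/SL_j)\leq\dim(M_j/L_j).
\end{equation}
Let $(x_1,\ldots,x_n)$ be a basis of $S$, let $S_i=\spn(x_1,\ldots,x_i)$ with $S_0=0$, and let
$$Z_i=\{z\in L_{j-1}\ |\ x_iz\in S_{i-1}L_{j-1}+L_j\}.$$
Multiplication by $x_i$ identifies $L_{j-1}/Z_i$ with $(S_iL_{j-1}+L_j)/(S_{i-1}L_{j-1}+L_j)$. Hence
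\begin{equation}\label{eq:telescope}
\sum_i\dim(L_{j-1}/Z_i)=\dim\bigl((SL_{j-1}+L_j)/L_j\bigr)\leq\dim(M_j/L_j).
\end{equation}
By commutativity,
$$x_i(SZ_i+L_j)\subset S_{i-1}SL_{j-1}+SL_j\subset S_{i-1}M_j+SL_j.$$
Thus multiplication by $x_i$ maps $M_j/(SZ_i+L_j)$ onto $(S_iM_j+SL_j)/(S_{i-1}M_j+SL_j)$.
By~\eqref{eq:minimal}, the latter space has dimension at most $\dim(L_{j-1}/Z_i)$. Summing over $i$
and using~\eqref{eq:telescope}, we get~\eqref{eq:forward}.

Now replace $L_j$ with $M_j$, and $M_{j+1}$ with $M_{j+1}+SM_j$. The result is a cut. The cost of
layer $j$ drops by $\dim(M_j/L_j)$. Since $SL_j\subset M_{j+1}$, the cost of layer $j+1$ grows by at
most $\dim(SM_j/SL_j)$. By~\eqref{eq:forward}, the new cut is again minimal, and its layers of index
less than $j$ are unchanged.

We perform this operation for $j=1,\ldots,k-1$ in turn. We reach a minimal cut with $L_j=M_j$ for
$0<j<k$, for which $S^kL_0\subset M_k$. It remains to take $V'=L_0$ and $V''=M_k$.
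\end{proof}

\section{Stems of large dimension}\label{sec:stems}
In this section, $A$ is a local algebra of dimension $\ell$ with maximal ideal $\mathfrak m$, and we
fix a formula for $A$ of length $r=2\ell-1+g$.

\subsection{Construction}\label{sec:construction}
Let $H\subset A$ be a subspace of codimension $\delta$ such that $H+\mathfrak m\neq A$. Choose
$\ell-\delta$ of the forms $\alpha_y$ whose restrictions to $H$ are a basis of $H^*$. Their common
kernel $F$ satisfies $A=F\oplus H$. Let $\mathcal P$ be the set of the remaining indices. Then
\begin{equation}\label{eq:stem}
\forall a\in F,\ \forall b\in A,\quad ab=\sum_{y\in\mathcal P}\alpha_y(a)\beta_y(b)\,c_y,
\end{equation}
and
$$\#\mathcal P=r-\ell+\delta=\ell+d,\qquad\text{where}\quad d=g+\delta-1.$$

\begin{remark}
This step is the classical substitution method. For the short product, the multiplication matrices
form the space $K[N]$ of triangular Toeplitz matrices, $N$ being a nilpotent Jordan block, and the
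complements of $H$ form a stem of this space in the sense of~\cite{Covanov}. For $H=X^2A$, they are
all equivalent to $\spn(I,N)$, which is the stem used there. We shall take $\delta$ of the order of
$g+\sqrt q$.
\end{remark}

\begin{notation}\label{not:stem}
Let $R=K^{\mathcal P}$. We write the elements of the algebra $A\times R$ as $f=(f_A,f_R)$, and we let
$$\rho(f)=\dim(f_AA),\qquad w(f)=\dim(f_RR).$$
Thus $w(f)$ is the Hamming weight of $f_R$. We define two subspaces of $A\times R$:
$$S=\bigl\{\bigl(a,(\alpha_y(a))_{y\in\mathcal P}\bigr)\ |\ a\in F\bigr\},\qquad
V=\bigl\{\bigl(b,(\beta_y(b))_{y\in\mathcal P}\bigr)\ |\ b\in A\bigr\}.$$
Since $H+\mathfrak m\neq A$, we have $F\not\subset\mathfrak m$. We fix $u\in S$ such that $u_A$ is invertible.
\end{notation}

\begin{lemma}\label{lem:basic}
For any $k\geq0$, the space $u^kV$ has dimension $\ell$, and its projections to $A$ and to $R$ are
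both injective. Moreover, $\dim(SV/uV)\leq d$, the word $u_R$ has at most $d$ zeros, and $g\geq0$.
\end{lemma}
\begin{proof}
Let $v\in V$. If $(u^kv)_A=0$, then $v_A=0$ and $v=0$. If $(u^kv)_R=0$, then $u_Rv_R=0$, so that
$u_Av_A=0$ by~\eqref{eq:stem}, and again $v=0$. This proves the first assertion, and for $k=1$ it
gives $w(u)\geq\ell$. By~\eqref{eq:stem}, $SV$ is contained in the graph of the linear map $R\to A$,
$z\mapsto\sum_yz_yc_y$. Hence $\dim SV\leq\ell+d$. Finally, we get $d\geq0$ for every admissible $H$,
and a hyperplane $H$ containing $\mathfrak m$ gives $d=g$.
\end{proof}

\begin{example}[Interpolation on the line]
Let $A=K[X]/(X^\ell)$ with $q\geq2\ell$, and consider the formula that evaluates at $2\ell-1$ nonzero
points, so that $g=0$. Take $H=X^\delta A$, and let $\Pi$ be the monic polynomial whose roots are the
$\ell-\delta$ discarded points. Then $F=\{\Pi G\ |\ \deg G\leq d\}$. We may take for $u$ the element
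given by $\Pi$, and $S^k$ is given by the polynomials $\Pi^kG$ with $\deg G\leq kd$.
\end{example}

\subsection{Rank and weight}
For an arbitrary formula, the elements of $S^k$ keep two properties of functions of degree $kd$.

\begin{proposition}\label{prop:weight}
For any $k\geq1$ and any $f\in S^k$, we have
$$\rho(f)\leq w(f)+kd\qquad\text{and}\qquad w(f)\leq\rho(f)+(k+1)d.$$
\end{proposition}
\begin{proof}
Take $V'$ and $V''$ as in Proposition~\ref{prop:powers}. Since $fV'\subset V''$, the space
$V_f=\{v\in V'\ |\ fv\in u^kV\}$ has codimension at most $kd$ in $V$. By Lemma~\ref{lem:basic}, its
projection to $A$ has codimension at most $kd$, and its projection to $R$ has codimension at most
$(k+1)d$. Both projections are injective on $fV_f\subset u^kV$. Therefore
$$\rho(f)-kd\leq\dim fV_f\leq\rho(f)\qquad\text{and}\qquad w(f)-(k+1)d\leq\dim fV_f\leq w(f).\qedhere$$
\end{proof}

\begin{corollary}\label{cor:dimension}
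For any $k\geq1$, the code $\{f_R\ |\ f\in S^k\}$ has dimension at most $(k+1)d+1$.
\end{corollary}
\begin{proof}
Let $n$ be its dimension and $I$ an information set. The space $S^k$ is spanned by those $f\in S^k$
for which $f_R$ has at most one nonzero coordinate in $I$. Since $u^k\in S^k$, one of them satisfies
$f_A\notin\mathfrak m$. For this element, $\rho(f)=\ell$ and $w(f)\leq\ell+d-(n-1)$. The first
inequality of Proposition~\ref{prop:weight} gives $n-1\leq(k+1)d$.
\end{proof}

\section{Application to the short product}\label{sec:short}
Let $q=st$, so that $s$ and $t$ are powers of $p$. In $R$, the $s$-th power of $x^tz$ is $xz^s$. As
in~\cite{Bombieri}, we find a relation between products of the first kind by counting dimensions, and
we separate the products of the second kind by their orders at $X=0$.

\begin{proposition}\label{prop:stepanov}
Let $q=st$ with $s\geq2$, and assume that $K[X]/(X^\ell)$ has a formula of excess $g$. Let $h\geq1$
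and $d\geq g+s-1$ be integers such that
\begin{equation}\label{eq:count}
(t+h+1)d\leq sh(d-g).
\end{equation}
Then $\ell\leq(sh+h+t+2)d+1$.
\end{proposition}
\begin{proof}
Let $\delta=d-g+1\geq s$. If $\delta>\ell$, then $\ell\leq d$ and we are done. Otherwise, we apply
Section~\ref{sec:construction} with $H=X^\delta A$. As $F$ is a complement of $H$, there exists, for
$0\leq i<\delta$, an element $x_i\in S$ whose $A$-component is congruent to $X^i$ modulo $X^\delta$. For
$0\leq j\leq h(\delta-1)$, let $z_j\in S^h$ be a product of $h$ of the $x_i$'s, repetitions being
allowed, whose indices add up to $j$. The $A$-component of $x_iz_j^s$ is then $X^{i+sj}$ times a unit.

Let $n=(t+h+1)d+1$. By~\eqref{eq:count}, $n\leq sh(\delta-1)+1$. Since $s\geq2$, each integer of
$\{0,\ldots,n\}$ can be written in a unique way as $i+sj$ with $0\leq i<s$ and
$0\leq j\leq h(\delta-1)$. The sums below range over these $n+1$ pairs $(i,j)$.

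The elements $x_i^tz_j$ lie in $S^{t+h}$. By Corollary~\ref{cor:dimension}, there exist scalars
$\lambda_{ij}$, not all zero, such that
$$\sum\lambda_{ij}\,(x_i^tz_j)_R=0.$$
We raise this relation to the power $s$. Since $x^q=x$ for all $x\in R$, the element
$$f=\sum\lambda_{ij}^s\,x_iz_j^s\in S^{sh+1}$$
satisfies $f_R=0$. Proposition~\ref{prop:weight} gives $\rho(f)\leq(sh+1)d$. On the other hand, the
exponents $i+sj$ are distinct, so that $f_A$ is $X^{n_0}$ times a unit for some $n_0\leq n$. Hence
$\rho(f)\geq\ell-n$, and $\ell\leq n+(sh+1)d$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\ell\geq1$.
\begin{enumerate}
\item If $q=s^2$ with $s\geq3$, then
$$\rk\bigl(K[X]/(X^\ell)\bigr)\geq\Bigl(2+\frac{2(s-2)}{3s(4s+5)}\Bigr)\ell-s.$$
\item If $q=st$ with $2\leq s\leq t$, then
$\rk\bigl(K[X]/(X^\ell)\bigr)\geq\bigl(2+\frac1{44t}\bigr)\ell-s$.
\end{enumerate}
\end{theorem}
\begin{proof}
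Let $g\geq0$ be the excess of an optimal formula, so that the rank is $2\ell-1+g$.
\begin{enumerate}
\item We take $t=s$, $h=3$ and $d=\lfloor3sg/(2s-4)\rfloor+s-1\geq g+s-1$.
Condition~\eqref{eq:count} reads $(2s-4)d\geq3sg$, and it holds. Therefore
$$\ell\leq(4s+5)d+1\leq(4s+5)\Bigl(\frac{3sg}{2s-4}+s\Bigr),$$
that is, $g\geq\frac{2(s-2)}{3s(4s+5)}\ell-\frac{2s-4}3$. We conclude with $1+\frac{2s-4}3\leq s$.
\item We take $h=6t/s\leq3t$, which is an integer, and $d=4g+s-1$. Then $t+h+1\leq9t/2$ and
$sh(d-g)\geq6t\cdot3d/4$, which gives~\eqref{eq:count}. Therefore
$\ell\leq(10t+2)d+1\leq11t(4g+s)$, that is, $g\geq\frac{\ell}{44t}-\frac s4$. We conclude with
$1+\frac s4\leq s$.\qedhere
\end{enumerate}
\end{proof}

When $q$ is an odd power of $p$ other than $p$, the second bound applies with $t=\sqrt{pq}$. For
squares, we combine the first one with Proposition~\ref{prop:upper}.

\begin{corollary}\label{cor:order}
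For $q=s^2$ with $s\geq4$,
$$2+\frac{2(s-2)}{3s(4s+5)}\leq\liminf_{\ell\to\infty}\frac{\rk(K[X]/(X^\ell))}{\ell}
\leq\limsup_{\ell\to\infty}\frac{\rk(K[X]/(X^\ell))}{\ell}\leq2+\frac2{s-2}.$$
\end{corollary}

\begin{remark}
The classical argument uses $S$ but not its powers. By~\eqref{eq:stem}, the nonzero elements of $S$
have weight at least $\ell-\delta+1$, and the Griesmer bound gives
$r-\ell+\delta\geq(\ell-\delta+1)\sum_{i<\delta}q^{-i}$. For $\delta$ close to $\log_q\ell$, this is
the bound $(2+\frac1{q-1})\ell-o(\ell)$ of the introduction. Table~\ref{tab:compare} compares the
constants.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$q$ & Griesmer (lower) & Theorem~\ref{thm:main} (lower) & curves (upper)\\
\hline\hline
$3^4$ & $1/80$ & $1/79.1$ & $1/3.5$\\ \hline
$2^8$ & $1/255$ & $1/118.3$ & $1/7$\\ \hline
$2^{10}$ & $1/1023$ & $1/212.8$ & $1/15$\\ \hline
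$2^{16}$ & $1/65535$ & $1/1555.7$ & $1/127$\\ \hline
\end{tabular}
\caption{Asymptotic bounds on $\rk(K[X]/(X^\ell))/\ell-2$.}
\label{tab:compare}
\end{table}

\section{Application to other moduli}\label{sec:other}
\subsection{Powers of an irreducible polynomial}
When $A$ is a field, there is no order at $X=0$ with which to separate products. We replace it with
the following statement, which is proved in~\ref{app:codes}.

\begin{proposition}\label{prop:codes}
Let $q=s^2$ with $s\geq13$. Let $g\geq0$ and $m\geq50(g+s)$ be integers, and let $d=m+g$. Let $C$ be a
code over $K$ of dimension $m+1$ which contains the all-one word and satisfies
$\dim C^k\leq(k+1)d+1$ for $1\leq k\leq17s$. Then $C^{17s}$ contains two nonzero words whose product
is zero.
\end{proposition}

\begin{theorem}\label{thm:primary}
Let $q=s^2$ with $s\geq13$, let $P\in K[X]$ be irreducible, and let $A=K[X]/(P^e)$, with $e\geq1$, have
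dimension $\ell$. The excess $g$ of any formula for $A$ satisfies
$$\ell\leq12500\,(q+g\sqrt q).$$
\end{theorem}
\begin{proof}
Let $m=50(g+s)$, $\delta=m+1$, $d=m+g$, $k=17s$ and $\eta=(2k+1)d$. Since
$7\eta\leq7\cdot35s\cdot51(g+s)\leq12500\,s(g+s)$, it is enough to derive a contradiction from
$\ell>7\eta$.

The ideals of $A$ are principal and totally ordered by inclusion. Hence
$\mathfrak n=\{a\in A\ |\ \dim aA\leq\ell/2\}$ is an ideal, of dimension at most $\ell/2$. As
$\delta\leq\ell/2$, there exists a subspace $H$ of codimension $\delta$ which contains $\mathfrak n$ and
lies in a hyperplane containing $\mathfrak m$. We apply Section~\ref{sec:construction} to it.

Let $f\in S^k$. We have $w(f^2)=w(f)$ and $\rho(f^2)=\max(2\rho(f)-\ell,0)$. We apply
Proposition~\ref{prop:weight} to $f$ and to $f^2\in S^{2k}$.
\begin{itemize}
\item If $f_A\in\mathfrak n$, then $\rho(f^2)=0$, and therefore $w(f)\leq\eta$.
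\item If $f_A\notin\mathfrak n$, then $\rho(f)\leq w(f^2)+kd\leq2\rho(f)-\ell+(3k+1)d$. Thus
$\rho(f)\geq\ell-(3k+1)d$ and $w(f)\geq\ell-(4k+1)d$. In other words, $f_R$ has at most $2\eta$ zeros.
\end{itemize}
The words $f_R$ of the first kind form a code. Each position in the support of this code is nonzero
in at least half of its words, so that the support has at most $2\eta$ elements. We remove this
support and the zeros of $u_R$ from $\mathcal P$. The remaining set $\mathcal Q$ has at least
$\ell-2\eta>4\eta$ elements. Let $C\subset K^{\mathcal Q}$ consist of the words $f_R/u_R$ restricted
to $\mathcal Q$, for $f\in S$.

The code $C$ contains the all-one word, and $\dim C^j\leq(j+1)d+1$ for all $j\geq1$ by
Corollary~\ref{cor:dimension}. If $f\in S$ is nonzero, then $f_A\notin H$, so that $u^{k-1}f$ is of
the second kind and does not vanish on all of $\mathcal Q$. Hence $\dim C=m+1$. Finally, a nonzero
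word of $C^k$ comes from an element of the second kind and has at most $2\eta$ zeros. The product of
two such words is thus nonzero, which contradicts Proposition~\ref{prop:codes}.
\end{proof}

Taking $e=1$ and using Proposition~\ref{prop:upper}, we obtain the counterpart of
Corollary~\ref{cor:order} for field extensions.\begin{corollary}
For every square $q\geq169$, the lower and upper limits of $\rk(\mathbb F_{q^\ell})/\ell$ lie between
$2+1/(12500\sqrt q)$ and $2+2/(\sqrt q-2)$.
\end{corollary}

\subsection{Circulant product}
If $\ell$ is a power of $p$, then $X^\ell-1=(X-1)^\ell$, and Theorem~\ref{thm:main} applies to the
circulant product as it stands. For a general modulus, an argument in the style of Alder and
Strassen~\cite{AS} lets us keep the excess of one factor.

\begin{corollary}\label{cor:modulus}
Let $q=s^2$ with $s\geq13$. Let $Q\in K[X]$ have degree $\ell$ and $n$ distinct monic irreducible
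factors, and let $\ell_1$ be the largest degree of a power of an irreducible polynomial dividing $Q$.
Then
$$\rk\bigl(K[X]/(Q)\bigr)\geq2\ell-n+\frac{\ell_1}{12500\,s}-s.$$
\end{corollary}
\begin{proof}
By the Chinese remainder theorem and Theorem~\ref{thm:primary}, it suffices to show that
$\rk(A_1\times A_2)\geq\rk(A_1)+2\ell_2-1$ when $A_2$ is local of dimension $\ell_2$.

Take a formula for $A_1\times A_2$, and a hyperplane $H$ of $A_2$ containing the maximal ideal. Choose
$\ell_2-1$ forms $\alpha_y$ which restrict to a basis of $H^*$. They all vanish at some
$a_0\in A_2\setminus H$, which is a unit of $A_2$. As $a_0b\neq0$ for all nonzero $b\in A_2$, we can
choose $\ell_2$ other indices whose forms $\beta_y$ restrict to a basis of $A_2^*$. There are linear
maps $\phi,\psi:A_1\to A_2$ such that the chosen $\alpha_y$'s vanish at every $(a,\phi(a))$ and the
chosen $\beta_y$'s at every $(b,\psi(b))$. We multiply these two elements and project to $A_1$. This
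gives a formula for $A_1$ which omits $2\ell_2-1$ products.
\end{proof}

For $Q=X^\ell-1$ with $\ell=p^j\ell'$ and $p\nmid\ell'$, the integer $\ell_1$ is $p^j$ times the
multiplicative order of $q$ modulo $\ell'$.

\section{Conclusions}
Over large fields of square order, no search for formulae can reduce the asymptotic excess of the
short product, or of a field extension, by more than a constant factor below what curves give. For
the short product, the factor left by Corollary~\ref{cor:order} tends to $12$ as $q$ grows. We have
not determined the exact constant.

Our arguments split the Frobenius map of $K$ into two nontrivial parts. They therefore say nothing
new about prime fields, and in particular about the tables of~\cite{Covanov} over $\mathbb F_2$.
Corollary~\ref{cor:modulus} also takes a single factor of the modulus into account. It would be
interesting to know whether the excesses of all the factors add up to within a constant factor, since
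this would settle the circulant product for every large length.

\appendix
\section{Codes whose powers grow slowly}\label{app:codes}
This appendix contains the proof of Proposition~\ref{prop:codes}. The case where $C$ comes from a
curve explains its steps. We construct a function $a$ of small degree which vanishes to order $s$ at
each point of a large set $Y$, and a count of dimensions shows that it has too many zeros.

Assume, for a contradiction, that the product of two nonzero words of $C^{17s}$ is never zero. Since
$C$ contains the all-one word, $C^k\subset C^{k+1}$ for all $k$. We also have $d\leq1.02\,m$ and
$m\geq650$. We denote by $\sigma$ the coordinatewise $s$-th power. It is a semilinear ring
automorphism with $\sigma^2=\mathrm{id}$. It maps a code $U$ to a code $\sigma(U)\subset U^s$ of the
same dimension.

\begin{lemma}\label{lem:cd}
Nonzero subspaces $U,U'\subset C^{17s}$ satisfy $\dim UU'\geq\dim U+\dim U'-1$. In particular,
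$\dim C^k\geq km+1$ for $1\leq k\leq17s$.
\end{lemma}
\begin{proof}
We use induction on $\dim U$. If $\dim U=1$, our assumption gives $\dim UU'=\dim U'$. Otherwise, take
a position at which some word of $UU'$ is nonzero. The words of $U$ that vanish there form a
hyperplane $U_0$ of $U$, and $U_0U'$ is a proper subspace of $UU'$.
\end{proof}

Let $B=C^4$, let $I$ be an information set of $B$, and let $(e_y)_{y\in I}$ be its systematic basis.
By Lemma~\ref{lem:cd}, $\#I\geq4m+1$.

\begin{lemma}\label{lem:aux}
There exist a set $Y\subset I$ of cardinality $4m-3s$ and a nonzero word $a\in C^{3s}$ such that
$$a\,\sigma(B^2)\subset C^{3s}\sigma(J),$$
where $J$ is the space of the words of $B^2$ vanishing on $Y$.
\end{lemma}
\begin{proof}
Let $E=\dim C\sigma(B)$. The map $\sigma$ sends $C\sigma(B)$ onto $\sigma(C)B\subset C^{s+4}$. Hence
$E\leq(s+5)d+1$ and, since $s\geq13$,
$$2E/m\leq2.04\,(s+5)+2/m\leq3s-1.$$
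For $y\in I$, let $B_y$ be the span of the $e_z$'s with $z\neq y$, and let $n_y$ be the codimension
in $C$ of
$$C_y=\{c\in C\ |\ c\,\sigma(e_y)\in C\sigma(B_y)\}.$$
If we add up the spaces $C\sigma(e_y)$ one at a time, the space of index $y$ increases the dimension
by at least $n_y$. Thus $\sum_yn_y\leq E$, and at most $3s-1$ indices satisfy $n_y>m/2$. We choose $Y$
among the other indices.

We run through $Y$ and form groups, closing a group as soon as the sum of its $n_y$'s exceeds $m/2$.
There are at most $2E/m+1\leq3s$ groups, and the sum in each of them is at most $m<\dim C$. Each group
therefore has a nonzero word lying in all of its $C_y$'s. Let $a\in C^{3s}$ be the product of these
words. It is nonzero, and $a\,\sigma(e_y)\in C^{3s}\sigma(B_y)$ for every $y\in Y$.

We have $e_yB_y\subset J$, so that $a\,\sigma(e_y^2)\in C^{3s}\sigma(J)$ for $y\in Y$. The space $B^2$
is spanned by $J$ and by these words $e_y^2$, and the inclusion follows.
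\end{proof}

As $\#Y<\#I$, there is a nonzero word $x\in B$ vanishing on $Y$. It satisfies $xB\subset J$, and in
particular $x\in J$. We now estimate $\dim J^{2s}$ in two ways.

\begin{lemma}\label{lem:large}
We have $\dim J^{2s}\geq9sm$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:aux},
$$x^sa\cdot C^s\sigma(B^2)\subset x^sC^{4s}\sigma(J)=(xB)^s\sigma(J)\subset J^{2s}.$$
The word $x^sa\in C^{7s}$ is nonzero, so that multiplication by it is injective on
$C^s\sigma(B^2)\subset C^{9s}$. It suffices to find $9sm$ independent words in $C^s\sigma(B^2)$.

Let $(f,c_1,\ldots,c_m)$ be a systematic basis of $C$, attached to positions $y_0,\ldots,y_m$. For
$0\leq i<s$ and $0\leq j\leq8$, we have $f^{i+sj}c_h=(f^ic_h)\,\sigma(f^j)$. Hence the words $f^nc_h$,
for $0\leq n<9s$ and $1\leq h\leq m$, lie in $C^s\sigma(B^2)$. A nontrivial linear relation between
them would read
$$f^n\,(v_n+fv_{n+1}+f^2v_{n+2}+\cdots)=0,$$
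with all $v_i\in\spn(c_1,\ldots,c_m)$ and $v_n\neq0$. The second factor agrees with $v_n$ at
$y_1,\ldots,y_m$, where $f$ vanishes. Both factors would be nonzero words of $C^{9s}$, contrary to our
assumption.
\end{proof}

\begin{lemma}\label{lem:small}
We have $\dim J^{2s}<9sm$.
\end{lemma}
\begin{proof}
By the hypothesis on $C$ and Lemma~\ref{lem:cd},
$$\dim C^{17s}-\dim C^{9s}\leq(17s+1)d-9sm=s\,(8m+17g+d/s).$$
We cut the interval from $9s$ to $17s$ into $s$ steps of length $8$. For one of them, starting at
some $k$ with $9s\leq k\leq17s-8$, we have $\dim C^{k+8}-\dim C^k\leq8m+17g+d/s$.

Let $W=C^k$. The words of $JW$ lie in $C^{k+8}$ and vanish on $Y$. These $\#Y$ conditions are
independent on $C^{k+8}$, which contains $B$. Since $\dim xW=\dim W$, the integer $D=\dim(JW/xW)$
satisfies
$$D\leq4m+17g+3s+\frac ds\leq\Bigl(4+\frac{17}{50}+\frac{1.02}{13}\Bigr)m\leq4.42\,m.$$
We apply Proposition~\ref{prop:powers} to $J$, $W$ and $x$, with exponent $2s$. It gives a subspace
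$W'\subset W$ with
$$\dim(W/W')\leq2sD\qquad\text{and}\qquad\dim J^{2s}W'\leq\dim W'+2sD.$$
As $2sD<9sm\leq\dim W$, the space $W'$ is nonzero. Lemma~\ref{lem:cd} applies to
$J^{2s}\subset C^{16s}$ and $W'$, and yields $\dim J^{2s}\leq2sD+1\leq8.84\,sm+1<9sm$.
\end{proof}

Lemmas~\ref{lem:large} and~\ref{lem:small} contradict each other, which proves
Proposition~\ref{prop:codes}.
\end{document}
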